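# Entropic and Capacitated Optimal Transport at the Cost of Logarithmically Many Sinkhorn Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn algorithm solves the entropic optimal transport problem to marginal error $\delta$ in $O(n^2\|\mathbf C\|_\infty/(\gamma\delta))$ operations. Known methods whose cost is polylogarithmic in $\|\mathbf C\|_\infty/(\gamma\delta)$ pay further factors that grow with $n$. We give a randomized algorithm with expected complexity $O(n^2\log(\|\mathbf C\|_\infty/(\gamma\delta)))$, for arbitrary marginals and with no hidden logarithms. The method needs neither a dense matrix nor an entropy term. For every fixed $\alpha>0$, it solves minimum-cost flow exactly on $N$ vertices and $m$ arcs, with integer data bounded by $W$, in $O((m+N^{1+\alpha})\log(NW))$ expected operations. Both bounds hold for parameters of quasi-polynomial size. They follow from a recursive descent method which halves the error of a separable self-concordant function on a graph with constant work per edge.

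**Keywords.** Optimal transport, Sinkhorn algorithm, matrix scaling, minimum-cost flow, complexity analysis

## 1 Introduction

Optimal transport compares two distributions through the least cost of moving one onto the other. For probability vectors $\mathbf a,\mathbf b\in\mathbb R^n$ and a cost matrix $\mathbf C\in\mathbb R_+^{n\times n}$, it is the linear program
$$\min_{\mathbf P\in\Pi(\mathbf a,\mathbf b)}\langle\mathbf C,\mathbf P\rangle,\qquad \Pi(\mathbf a,\mathbf b)=\{\mathbf P\ge0:\ \mathbf P\mathbf 1=\mathbf a,\ \mathbf P^{\mathsf T}\mathbf 1=\mathbf b\}.\tag{1}$$
Allowing a general network with capacities gives the minimum-cost flow problem. Adding $\gamma\sum_{ij}\mathbf P_{ij}(\log\mathbf P_{ij}-1)$ to the objective gives the entropic problem [1]. Its solution $\mathbf P^\gamma$ is a diagonal scaling of $\mathbf K=\exp(-\mathbf C/\gamma)$.

The Sinkhorn and Greenkhorn algorithms approach $\mathbf P^\gamma$ with constant work per matrix entry in each pass. Following [2, 3, 4], Luo, Yang and Wei [5] proved that the unmodified algorithms need $O(\|\mathbf C\|_\infty/(\gamma\delta))$ passes to reach marginal error $\delta$. An equicontinuity property of the dual variables makes this bound independent of $n$, $\mathbf a$ and $\mathbf b$. Recent refinements appear in [6, 7]. For (1), the complexities $\tilde O(n^2\|\mathbf C\|_\infty/\varepsilon)$ and $O(n^2\|\mathbf C\|_\infty/\varepsilon+n\|\mathbf C\|_\infty^2/\varepsilon^2)$ are obtained in [8] and [9].

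A second line of work reaches high accuracy, with an overhead per entry that grows with the dimension. Box-constrained Newton methods scale $\mathbf K$ in $\tilde O(n^2\|\mathbf C\|_\infty/\gamma)$ time [10, 11]. Interior point methods solve (1) in $\tilde O(n^2)$ time [12], and solve matrix scaling and minimum-cost flow in $m^{1+o(1)}$ time [13]. A recent preprint [14] solves minimum-cost flow in $(m+N)\log^{O(1)}(NW)$ expected time. It is natural to ask whether logarithmic dependence on the accuracy is compatible with the constant overhead of Sinkhorn. We show that it is, as soon as $m\ge N^{1+\alpha}$.

**Main contributions.** We prove the following results.

- The plan $\mathbf P^\gamma$ can be computed to $\ell_1$-error $\delta$ in $O(n^2\log((1+\|\mathbf C\|_\infty/\gamma)/\delta))$ expected operations (Theorem 3.2). Thus the dimension-free factor of [5] is replaced by its logarithm. The theorem also covers sparse matrices.
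- Minimum-cost flow can be solved exactly in $O((m+N^{1+\alpha})\log(NW))$ expected operations (Theorem 3.4). For $m\ge N^{1+\alpha}$ this is a constant number of operations per input bit. Maximum flow and assignment are special cases, and bipartite matching takes $O(m\log N)$ operations on such graphs.

Both follow from one contraction result, Theorem 2.9. Its proof uses self-concordance [15], the spanner construction of Baswana and Sen [16], and the min-ratio cut data structure of [17]. It also draws on recursive preconditioning [18], preconditioning in expectation [19], and the lazy updates of interior point methods [20, 12]. The new ingredient is a recursion in which each level passes only a small fraction of its work to the next. The fractions shrink fast enough to cancel the $N^{o(1)}$ overhead of the data structure.

**Notation.** As in [5], we count operations on real numbers and do not analyze rounding errors. Arithmetic, comparisons, square roots, $\exp$, $\log$, extracting a binary exponent and drawing a random integer have unit cost. No numbers are packed into words. A quantity is *moderate* if it is at most $\exp((\log N)^{O(1)})$. Implicit constants may depend on this exponent and on $\alpha$.

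Graphs have vertex set $V$ and edge set $E$, with $|V|=N$ and $|E|=m$. They are directed and simple, but walks and connectivity ignore directions. We put $\bar m=m+N^{1+\alpha}$. For $e=(v,v')$ and $y\in\mathbb R^V$, we write $y_e=y_v-y_{v'}=\langle\iota_e,y\rangle$. The Bregman divergence is $D_F(u,y)=F(u)-F(y)-\langle\nabla F(y),u-y\rangle$. The function $\omega(x)=|x|-\log(1+|x|)$ satisfies
$$\omega(x)\ge \tfrac{x^2}4\ \ (|x|\le1),\qquad \omega(ax)\le\max(a,a^2)\,\omega(x)\ \ (a\ge0),\qquad a|x|\le\omega(x)+a^2\ \ (0\le a\le\tfrac12).\tag{2}$$
We call $\phi\in C^2(\mathbb R)$ *self-concordant* if $\phi''>0$ and its *radius* $r=(\phi'')^{-1/2}$ is 1-Lipschitz. For example, $\omega$ has radius $1+|x|$. The property is preserved by sums, by invertible affine substitutions, and by multiplication by a factor of at least 1. With $r=r(t)$, integrating $\phi''$ gives
$$D_\phi(t+h,t)\ge\omega(h/r),\qquad\text{and}\qquad |\phi'(t+h)-\phi'(t)|\le2|h|/r^2\ \text{ if }|h|\le r/2.\tag{3}$$

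## 2 Recursive Descent and Its Complexity

In this section the graph is connected, and we minimize
$$F(y)=\sum_{e\in E}\phi_e(y_e)-\langle d,y\rangle,\qquad d\perp\mathbf 1.$$
Each $\phi_e$ is self-concordant with radius $1/U\le r_e\le U$, where $U\ge2$ is moderate. We assume that $\phi_e'$ and $r_e$ can be evaluated in $O(1)$ operations. Write $\operatorname{gap}(y)=F(y)-\min F$.

The algorithm watches a few edges and infers from them that most other edges have hardly moved. The first lemma supplies the watched edges. It is the construction of [16] with a bound on the expected congestion, and is proved in Appendix A.

**Lemma 2.1.** *Fix an integer $k\ge1$. Given $X\subseteq E$, in $O(|X|+N)$ expected operations one can find, for each $e\in X$, a walk $\pi_e$ of at most $2k$ edges of $X$ joining the ends of $e$. The walks use $O(N^{1+1/k})$ distinct edges. Each fixed edge occurs in them at most $4k^2$ times in expectation.*

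Take $k=\lceil23/\alpha\rceil$ and $\ell=2k$. To *route $X$ at $y$* means to give each $e\in X$ the *scale* $s_e=2^{\lfloor\log_2r_e(y_e)\rfloor}$ and to apply Lemma 2.1 separately to the edges of each scale. A *routing* specifies a scale and a walk for every edge of $E$. Its *links* are the pairs $(w,s_e)$ with $w\in\pi_e$.

Let $\eta_0$ be a sufficiently small power of $1/2$, depending only on $k$. Set
$$\eta_j=2^{-j}\eta_0,\qquad\sigma_j=\eta_0\eta_1\cdots\eta_j,\qquad\theta_j=\eta_j^{11}\sigma_j,\qquad\nu_j=\sigma_j\theta_j.$$
The recursion has levels $0,\dots,J$, where $J$ is the first index with $\sigma_J\le N^{-1/k}$. Hence
$$J=O(\sqrt{\log N}),\qquad\eta_J=N^{-o(1)},\qquad\sigma_J=N^{-1/k-o(1)}.$$
When the level $j$ is understood we drop the subscript, and we mark quantities of level $j+1$ with a prime.

**Definition 2.2.** A *problem of level $j$* consists of a base point $y$, a routing with
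$$r_e(y_e)\ge\Big(1-\ell\sum_{i<j}\theta_i\Big)s_e\ \ge\ \tfrac34s_e,\tag{4}$$
and a function
$$G(z)=\langle g,z\rangle+\sum_eD_e(z_e)+H(z),\qquad D_e(t)=D_{\phi_e}(y_e+t,y_e).$$
Here $g\perp\mathbf 1$ is a stored vector, and $H$ is an explicitly stored convex function with $H(0)=0$ and $\nabla H(0)=0$. The *penalty* of the problem is
$$Q(z)=\sum_eQ_e(z),\qquad Q_e(z)=\sum_{w\in\pi_e}\omega\Big(\frac{z_w}{\theta s_e}\Big).$$
After equal terms are collected, $Q$ has one term per link. An edge $e$ is *quiet at $z$* if $|z_w|\le\theta s_e$ for all $w\in\pi_e$.

By (2), at most $4Q(z)$ edges are not quiet at $z$. We write $\xi_e=\phi_e'(y_e+z_e)-\phi_e'(y_e)$.

A problem of level 0 is formed by routing all of $E$ at $y$ and taking $g=\nabla F(y)$ and $H=0$. Then $G(z)=F(y+z)-F(y)$.

Given a problem, a point $z$ and a weight $\lambda\ge\nu$, its *child at $(z,\lambda)$* has base point $y+z$. Let $X$ be the set of edges that are not quiet at $z$. We route $X$ afresh at $y+z$ and keep all other walks and scales. This preserves (4), because $|z_e|\le\ell\theta s_e$ for quiet edges. We set
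$$g'=g+\nabla(H+\lambda Q)(z)+\sum_{e\in X}\xi_e\iota_e,\qquad H'(h)=D_{H+\lambda Q}(z+h,z).$$
No quiet edge is read. With $\Psi=G+\lambda Q$, the function of the child is
$$G'(h)=\Psi(z+h)-\Psi(z)-\sum_{e\notin X}\xi_eh_e.\tag{5}$$

A problem and its ancestors together have at most $M=\Theta((J+1)^2N^{1+1/k}\log U)$ links. Each link keeps a doubly linked list of the edges that use it. Scanning the links and the lists of the displaced ones, we can form a child in $O(M+|X|)$ expected operations. The changes to the lists are undone at the same cost when the child returns.

Let $\Lambda=(NU)^{C}$ for a large constant $C$, and let $T_j$ be the least integer with $\nu_j(1+\eta_j^{17})^{T_j}\ge\Lambda^{j+1}$. For every integer $i$ put
$$\lambda_i=\nu(1+\eta^{17})^{T-i},\qquad\Psi_i=G+\lambda_iQ,\qquad\Delta_i=-\min\Psi_i.$$
The minima exist because $G$ is strongly convex modulo constants. The numbers $\Delta_i$ are nonnegative and nondecreasing in $i$.

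> **Algorithm 1: Descend** (input: a problem of level $j$)
>
> 1. If $j=J$, return the point given by Lemma 2.4 below.
> 2. Let $I_0$ be the number of failures before the first success in independent trials with success probability $\eta^{16}$. Set $I=\min\{T,\ T-\eta^{-17}+I_0\}$ and $z_0=0$.
> 3. For $i=1,\dots,I$: form the child at $(z_{i-1},\lambda_i)$, let $h$ be the output of Descend on it, and set $z_i=z_{i-1}+h$.
> 4. Return $z_I$.

For a call with output $z$, define its *gain* $p$, its largest possible gain $\Gamma$, and its *charge* $\hat p$ by
$$p=-G(z)-\tfrac\nu2Q(z),\qquad\Gamma=-\min\big(G+\tfrac\nu2Q\big),\qquad\hat p=p+\sigma^{13}\Gamma+\beta.$$
Here $\beta_J=M$ and $\beta_j=\eta_j^{-4}T_j\beta_{j+1}$. Since $T_j\le\eta_j^{-17}(\log N)^{O(1)}$,
$$\beta_0\le M\sigma_J^{-21}(\log N)^{O(J)}=N^{1+22/k+o(1)}=O(N^{1+\alpha}).\tag{6}$$

Call a problem *bounded* if it and all its ancestors have $\Gamma\le U$, and each ancestor formed the next problem at a point where $\nu Q\le2U$. In a bounded problem of level $j$, the function $G+\frac\nu2Q$ is at least $-U$ and has Hessian of norm at most $\Lambda^j(NU)^{O(1)}$. Hence $\|g\|_1^2\le\Lambda^j(NU)^{O(1)}$, with an exponent independent of $C$.

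The links connect $V$ and $g\perp\mathbf 1$, so $|\langle g,u\rangle|\le\|g\|_1U\sum_{(w,s)}|u_w|/(\theta s)$, where the sum is over links. Apply the last inequality of (2) with $a=\|g\|_1U/(\eta^{17}\lambda_0)$. For large $C$ this gives
$$|\langle g,u\rangle|\le\eta^{17}\lambda_0Q(u)+M\qquad\text{for all }u.\tag{7}$$

The next lemma shows that the penalty covers the error made by skipping quiet edges.

**Lemma 2.3.** *Let $e$ be quiet at $z$ in a problem of level $j$. Then $D_e(z_e)\le\xi_ez_e\le\frac\nu8Q_e(z)$. Moreover, let $i\in\{j,j+1\}$, and let $Q_e^{(i)}$ denote $Q_e$ with $\theta_i$ in place of $\theta$. Then for all $h$,*
$$|\xi_eh_e|\le\tfrac{\nu_i}2Q^{(i)}_e(h)+\eta^{21}\nu Q_e(z).\tag{8}$$

*Proof.* We have $|z_e|\le\ell\theta s_e$. Cauchy–Schwarz and (2) give $z_e^2\le4\ell\theta^2s_e^2Q_e(z)$. By (3) and (4), $|\xi_e|\le4|z_e|/s_e^2$. Since $\theta^2=\eta^{11}\nu$, convexity yields $D_e(z_e)\le\xi_ez_e\le16\ell\eta^{11}\nu Q_e(z)$, which proves the first claim.

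Put $a=2|\xi_e|s_e/\sigma_i$, so that $a\le16\ell\eta^{10}\le\frac12$. By (2),
$$|\xi_eh_e|\le\frac{\nu_i}2\sum_{w\in\pi_e}a\frac{|h_w|}{\theta_is_e}\le\frac{\nu_i}2\big(Q_e^{(i)}(h)+\ell a^2\big).$$
Finally, $\nu_i\ell a^2/2=2\ell\eta_i^{11}\xi_e^2s_e^2\le128\ell^2\eta^{22}\nu Q_e(z)\le\eta^{21}\nu Q_e(z)$. ∎

The last level uses the data structure of [17]. The proof is in Appendix B.

**Lemma 2.4.** *For a bounded problem of level $J$, one can compute a point $z$ with gain $p\ge0$ in $N^{o(1)}(M+p/\nu)$ operations, such that for all $u$,*
$$\tfrac78D_G(u,z)\le G(u)+3\nu Q(u)+2p+M.$$

Now consider a call of level $j<J$. For the analysis, let its loop continue up to $T$. The index $I$ is independent of this continued process. Let $p_i,\Gamma_i,\hat p_i$ refer to the $i$th child, and put
$$V_i=-\Psi_i(z_i),\qquad Y_i=\eta^{17}\lambda_iQ(z_{i-1}),\qquad\bar p_i=V_i+\tfrac12\lambda_iQ(z_i).$$
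Note that $V_0=0$, $\Psi_i(z_{i-1})=-V_{i-1}-Y_i$, and $\bar p_I\le p$.

**Lemma 2.5.** *Every call on a bounded problem has $p\ge0$. If $j<J$, its children are bounded, and*
$$V_i\ge V_{i-1}+p_i+(1-\eta^4)Y_i,\qquad\Gamma_i\le\Delta_i-V_{i-1}.\tag{9}$$
*Its expected cost, excluding the recursive calls, is $O(\eta^{-17}\nu^{-1}\mathbb E\hat p)$.*

*Proof.* We use downward induction on $j$, starting from Lemma 2.4. By (5) and (8), the $i$th child satisfies, for every $h$,
$$\Psi_i(z_{i-1}+h)\le-V_{i-1}-(1-\eta^4)Y_i+G'(h)+\tfrac{\nu'}2Q'(h).$$
Taking for $h$ the output of the child gives the first part of (9). Minimizing over $h$ gives the second.

If $V_{i-1}\ge0$, then $\Gamma_i\le\Delta_i\le\Gamma$ and $\frac\nu2Q(z_{i-1})\le\Gamma$. So the child is bounded, $p_i\ge0$ and $V_i\ge0$. Hence $p\ge V_I\ge0$.

Summing (9) gives $\sum_{i\le I}Y_i\le2p$. Therefore the total number of non-quiet edges read is at most $8\eta^{-17}\nu^{-1}p$. The remaining cost is $O(TM)=O(\beta)$. ∎

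Set $\kappa_J=7/8$ and $\kappa_j=\kappa_{j+1}-C_1\eta_j$, where $C_1=2^{15}\ell^2$. For small $\eta_0$, all $\kappa_j\ge3/4$. We will prove that the output $z$ of a call on any bounded problem satisfies
$$\kappa\,\mathbb ED_G(u,z)\le G(u)+3\nu Q(u)+2\,\mathbb E\hat p\qquad\text{for every fixed }u.\tag{10}$$
The expectation is over the random choices made inside the call.

**Lemma 2.6.** *Suppose (10) holds at level $j+1$. Form a bounded child at $(z,\lambda)$, let $h$ be its output, and put $\Psi=G+\lambda Q$. Then for every fixed $u$,*
$$\kappa'\,\mathbb ED_\Psi(u,z+h)\le\Psi(u)-\Psi(z)+C_1\eta D_\Psi(u,z)+\eta^{-12}\big(\eta^{21}\nu Q(z)+2\,\mathbb E\hat p'\big),$$
*where the expectation includes the fresh routing.*

*Proof.* Let $t=\eta^{12}$ and $v=u-z$. We first bound $Q'(tv)$.

If $e$ is quiet, (3) applied to $\omega$ gives $D_{Q_e}(u,z)\ge\sum_{w\in\pi_e}\omega(v_w/(2\theta s_e))$. Since $2t\theta/\theta'\le1$, (2) yields
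$$t^{-1}\nu'Q_e'(tv)\le2\sigma'\theta D_{Q_e}(u,z)\le\eta\lambda D_{Q_e}(u,z).$$
Each freshly routed edge $w\in X$ has radius less than $2s_w$ at $y+z$. So Lemma 2.1, (2) and (3) give
$$\frac{\nu'}t\,\mathbb E\sum_{e\in X}Q'_e(tv)\le\ell^2\max\Big(2\sigma',\frac{4t}{\eta'^{11}}\Big)\sum_{w\in X}D_{\phi_w}(y_w+u_w,y_w+z_w).\tag{11}$$
The maximum is at most $2^{13}\eta$. The two estimates involve different summands of $D_\Psi$, so
$$4t^{-1}\nu'\,\mathbb EQ'(tv)\le C_1\eta D_\Psi(u,z).$$

The function $\Theta(x)=\Psi(x)-\Psi(z)-\kappa'D_\Psi(x,z+h)$ is convex, and $\Theta(z)\le0$. Hence $t\Theta(u)\ge\Theta(z+tv)$. Apply (10) to the child with comparison point $tv$, and use (5) and (8). This gives
$$\mathbb E\Theta(z+tv)\ge-\tfrac72\nu'\,\mathbb EQ'(tv)-\eta^{21}\nu Q(z)-2\,\mathbb E\hat p'.$$
Dividing by $t$ proves the lemma. ∎

The following is the key lemma.

**Lemma 2.7.** *Inequality (10) holds at every level. Moreover, a call on a bounded problem of level $j<J$ satisfies*
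$$\mathbb E\sum_{i\le I}\hat p_i\le\eta^3\,\mathbb E\hat p.\tag{12}$$

*Proof.* Lemma 2.4 gives (10) at level $J$. Assume (10) at level $j+1$. In this proof $V_i,Y_i,p_i,\Gamma_i,\hat p_i,\bar p_i$ denote expectations, and $\mathbb E_I$ averages over $I$. Constants in $O(\cdot)$ are absolute. Put
$$b_0=\beta',\qquad b_i=\hat p_i+\eta^4Y_i,\qquad S_t=\sum_{i=0}^tb_i,\qquad Z_t=2\eta^{-12}\sum_{i=0}^t3^{i-t}b_i.$$
Then $\sum_{i=0}^tZ_i\le3\eta^{-12}S_t$.

*Step 1: the iterates track the minimizers.* Fix $u$ and let $\mathcal D_i=\mathbb ED_{\Psi_i}(u,z_i)$. Since $D_{\Psi_i}\le D_{\Psi_{i-1}}$, Lemma 2.6 gives
$$\kappa'\mathcal D_i\le C_1\eta\,\mathcal D_{i-1}+\Psi_i(u)+V_{i-1}+2\eta^{-12}b_i.$$
With $\vartheta=C_1\eta/\kappa'\le1/3$, this reads
$$\kappa\mathcal D_i\le\vartheta\kappa\mathcal D_{i-1}+(1-\vartheta)\big(\Psi_i(u)+V_{i-1}+2\eta^{-12}b_i\big).$$
We claim that
$$\kappa\mathcal D_i\le\Psi_{i-1}(u)+V_i+Z_i\qquad(0\le i\le T).\tag{13}$$
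For $i=0$, this follows from $\mathcal D_0=\Psi_0(u)-\langle g,u\rangle$ and (7). The induction step uses the monotonicity of $V_i$ and the inequality $\vartheta\lambda_{i-2}+(1-\vartheta)\lambda_i\le\lambda_{i-1}$. Choosing for $u$ a minimizer of $\Psi_{i-1}$, we obtain
$$\Delta_{i-1}\le V_i+Z_i.\tag{14}$$

*Step 2: the children gain little.* Let $L=\eta^{-13}$. From $\Psi_{i-L}(z_i)\ge-\Delta_{i-L}$ we get
$$V_i\le\Delta_{i-L}+(\lambda_{i-L}-\lambda_i)\,\mathbb EQ(z_i).\tag{15}$$
For $i<T$, the last term is at most $L(1+2\eta^4)Y_{i+1}$. Combining this with (14) and summing, we find for $t\le T$ that
$$\sum_{i=0}^{t-1}(\Delta_{i-1}-\Delta_{i-L})\le L(1+2\eta^4)\sum_{i=1}^tY_i+3\eta^{-12}S_t.$$
The left side equals $\sum_{i=t-L}^{t-2}\Delta_i-\sum_{i=-L}^{-2}\Delta_i$. By (7) and convexity of $G$, we have $\Delta_i\le M\le\beta'$ for $i\le0$. So the left side is at least $(L-1)(\Delta_{t-L}-\beta')$, and
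$$\Delta_{t-L}\le\beta'+(1+O(\eta^4))\sum_{i=1}^tY_i+O(\eta)S_t.$$
On the other hand, (9) and (15) give
$$\sum_{i=1}^tp_i+(1-\eta^4)\sum_{i=1}^tY_i\le V_t\le\Delta_{t-L}+4\eta^4\bar p_t.$$
The leading terms $\sum Y_i$ cancel. Since $\sum_{i\le t}Y_i\le2\bar p_t$, we are left with
$$\sum_{i=1}^tp_i\le\beta'+O(\eta^4)\bar p_t+O(\eta)S_t.$$
Also, by (9) and (14),
$$\sum_{i=1}^t\Gamma_i\le\sum_{i=1}^t(\Delta_i-\Delta_{i-2}+Z_{i-1})\le2\Gamma+3\eta^{-12}S_t.$$
Insert both estimates into the definition of $S_t$, using $\sigma'^{13}\le\eta^{13}\sigma^{13}$ and $T\beta'=\eta^4\beta$. The terms $O(\eta)S_t$ can be absorbed, so for small $\eta_0$,
$$S_t\le\eta^3(\bar p_t+\sigma^{13}\Gamma+\beta).\tag{16}$$
Averaging over $t=I$ gives $\mathbb E_IS_I\le\eta^3\mathbb E\hat p$, which proves (12).

*Step 3: the random stop.* For $i<T$ we have $\Pr[I=i]\le\eta^{16}\Pr[I\ge i]$. Moreover $\Pr[I=T]\le e^{-1/\eta}\le\eta^{13}\sigma^{13}$, because $\sigma\ge\eta^{j+1}$ and $j\le\log_2(1/\eta)$. Using (16) and $\bar p_T\le\Gamma$,
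$$\mathbb E_IZ_I\le\eta^{16}\,\mathbb E_I\sum_{i\le I}Z_i+\eta^{13}\sigma^{13}Z_T\le3\eta^4\,\mathbb E_IS_I+2\eta\sigma^{13}S_T\le\mathbb E\hat p.$$
Finally, $D_G\le D_{\Psi_I}$, $\lambda_{I-1}\le3\nu$ and $\mathbb E_IV_I\le\mathbb Ep$. Averaging (13) over $i=I$ proves (10). ∎

**Remark 2.8.** Step 2 says that nearly all of the decrease of $\Psi_i(z_i)$ comes from lowering $\lambda_i$. The children supply only a second-order correction, and their cost is proportional to it. As in the Greenkhorn algorithm, work is spent only where a discrepancy has appeared.

A *sweep* at $y$ forms a problem of level 0, runs Descend, and replaces $y$ by $y+z$. Call a random point $y$ *$(t,A)$-centered* if
$$\mathbb E\operatorname{gap}(y)\le A\qquad\text{and}\qquad\mathbb ED_F(u,y)\le t\operatorname{gap}(u)+A\quad\text{for all }u.$$

**Theorem 2.9.** *Suppose $\operatorname{gap}(y)\le U$ almost surely. A sweep never increases $F$, and its expected cost is $O(\bar m+\mathbb E\operatorname{gap}(y))$. A constant number of sweeps turns a $(16,A)$-centered point into a $(4,\,A/10+O(N^{1+\alpha}))$-centered point.*

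*Proof.* The first claim follows from $p\ge0$. The call of level 0 has charge at most $\mathcal P=2\operatorname{gap}(y)+\beta_0$. By (12), the calls of level $j$ have total expected charge at most $(\sigma_j/\eta_j)^3\mathcal P$. Since $\nu_j=\eta_j^{11}\sigma_j^2$, Lemmas 2.4 and 2.5 bound the expected cost by
$$O(m+M)+O\Big(\sum_{j<J}\sigma_j\eta_j^{-31}+N^{o(1)}\sigma_J\eta_J^{-14}\Big)\mathcal P.$$
The sum is bounded because $\sigma_j\le2^{-j(j+1)/2}$. The last term in the parentheses is $N^{-1/k+o(1)}$. Together with (6), this proves the cost bound.

Let $y^0,y^1,\dots$ be the points produced by successive sweeps, and put $\mathcal G_i=\mathbb E\operatorname{gap}(y^i)$ and $t=\eta_0^{12}$. The proof of Lemma 2.6 applies to a sweep, with $\Psi=F$, $X=E$ and no quiet edges. The maximum in (11) is then $4\eta_0$. The expected charge of the $i$th sweep is at most $\mathcal G_{i-1}-\mathcal G_i+\eta_0^{13}\mathcal G_{i-1}+\beta_0$. As $\kappa_0\ge\frac12$ and $\eta_0$ is small, we get
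$$\mathbb ED_F(u,y^i)\le2\operatorname{gap}(u)-\mathcal G_{i-1}+\tfrac18\mathbb ED_F(u,y^{i-1})+\tfrac4t(\mathcal G_{i-1}-\mathcal G_i+\beta_0).$$
Set $A_0=A$, and for $i\ge1$ set $A_i=\sup_u[\mathbb ED_F(u,y^i)-4\operatorname{gap}(u)]\ge0$. Then
$$A_i+\tfrac4t\mathcal G_i\le\big(1-\tfrac t4\big)\big(A_{i-1}+\tfrac4t\mathcal G_{i-1}\big)+\tfrac4t\beta_0.$$
Since $t$ is a constant, iterating this inequality proves the last claim. ∎

## 3 Transport Problems and Their Complexity

The dual problems of interest have the form
$$f(y)=\sum_e\varphi_e(y_e)-\langle d,y\rangle$$
with convex $\varphi_e$. Suppose $f$ has a minimizer $y^*$ with $|y_e^*|\le B$ for all $e$, where $B\ge1$, and write $f^*=f(y^*)$. For $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ we replace $\tau\varphi_e$ by a self-concordant function $\phi_{e,\tau}$ such that, for all $t$,

- **(S1)** $\phi''_{e,2\tau}(t)\le4\phi''_{e,\tau}(t)$;
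- **(S2)** $|\phi_{e,2\tau}(t)-\phi_{e,\tau}(t)-\tau\varphi_e(t)|\le1$;
- **(S3)** $\int_0^1\phi_{e,\tau}(t+s(y_e^*-t))\,ds\le\phi_{e,\tau}(t)+\frac\tau2(\varphi_e(y_e^*)-\varphi_e(t))+4$.

Sweeps are applied to
$$F_\tau(y)=\sum_e\phi_{e,\tau}(y_e)-\tau\langle d,y\rangle+\mathcal R(y),\qquad\mathcal R(y)=\sum_e\frac{y_e^2}{2B^2},$$
whose gap we denote by $\operatorname{gap}_\tau$. Its edge functions are self-concordant with radius at most $B$. If the graph is disconnected, we join its components by a tree of new edges with $\varphi_e=\phi_{e,\tau}=0$. Shifting $y^*$ on each component makes $y_e^*=0$ on these edges.

**Lemma 3.1.** *Suppose that $\operatorname{gap}_{\tau_0}(0)=O(m)$, and that $0$ is $(16,Km)$-centered for $F_{\tau_0}$ with $K\ge2$. Let $\tau_1=2^h\tau_0$. Suppose that $B$, $2^h$ and all $\sup\phi''_{e,\tau}$ with $\tau\le\tau_1$ are moderate. Then $O(\bar m(h+\log K))$ expected operations produce a point $y$ with $\mathbb Ef(y)-f^*=O(\bar m/\tau_1)$.*

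*Proof.* Average $F_\tau$ over the segment from $y$ to $y^*$. By (S3), convexity of $\mathcal R$, and $\mathcal R(y^*)\le m/2$,
$$\tau(f(y)-f^*)+\mathcal R(y)\le2\operatorname{gap}_\tau(y)+9m.\tag{17}$$
By (S2), $|F_{2\tau}-F_\tau-\tau f|\le m$. Together with (17), this gives
$$\operatorname{gap}_\tau-11m\le\operatorname{gap}_{2\tau}\le3\operatorname{gap}_\tau+11m.\tag{18}$$
By (S1), $D_{F_{2\tau}}\le4D_{F_\tau}$. So a $(4,A)$-centered point for $F_\tau$ is $(16,4A+O(m))$-centered for $F_{2\tau}$.

First perform $O(\log K)$ sweeps on $F_{\tau_0}$. The gap stays $O(m)$, and by Theorem 2.9 the result is $(16,O(\bar m))$-centered. Then, $h$ times, perform a constant number of sweeps and double $\tau$. Each round replaces the centering parameter $A$ by $\frac25A+O(\bar m)$. Thus it stays $O(\bar m)$, and every sweep has expected cost $O(\bar m)$.

By (18), the gap never exceeds $O(3^hm)$, so a moderate $U$ suffices throughout. The error bound follows from (17). ∎

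We first treat matrix scaling, which is the problem solved by the Sinkhorn algorithm.

**Theorem 3.2.** *Let $\mathbf A\in\mathbb R_+^{n\times n}$ be given by its $m$ nonzero entries. Suppose it has a positive diagonal scaling $\mathbf P^*\in\Pi(\mathbf a,\mathbf b)$ with $|\log(\mathbf P^*_{ij}/\mathbf A_{ij})|\le R$ on its support, for a given $R\ge1$. Let $0<\delta\le\frac12$, with $R/\delta$ moderate. Then in*
$$O\big((m+n^{1+\alpha})\log(R/\delta)\big)$$
*expected operations one can compute a diagonal scaling $\mathbf P$ of $\mathbf A$ such that $\|\mathbf P-\mathbf P^*\|_1\le\delta$ with probability at least $1-\delta$.*

*In particular, for arbitrary marginals, $\mathbf P^\gamma$ can be computed to this accuracy in $O(n^2\log((1+\|\mathbf C\|_\infty/\gamma)/\delta))$ expected operations, whenever the argument of the logarithm is moderate.*

*Proof.* Use the bipartite support graph, with edges directed from rows to columns, and $d=(\mathbf a,-\mathbf b)=\sum_e\mathbf P^*_e\iota_e$. Replace $\mathbf A$ by $\exp(-2R)\mathbf A$. Then $\mathbf P_e^*=\mathbf A_e\exp(y^*_e)$ with $R\le y_e^*\le B:=3R$.

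Let $\operatorname{ex}$ equal $\exp$ on $(-\infty,\log R]$, and continue it by its quadratic Taylor polynomial. Put $\varphi_e(t)=\operatorname{ex}(t+\log\mathbf A_e)$. Since $\mathbf P^*_e\le1$, we have $\varphi_e'(y_e^*)=\mathbf P_e^*$. So $y^*$ minimizes $f$, and
$$f(y)-f^*=\sum_eD_{\varphi_e}(y_e,y_e^*).\tag{19}$$

*Smoothing.* Let $\chi(v)=1-\log(1-v)-\exp(v)$ for $v\le0$, and $\chi(v)=0$ for $v\ge0$. With $v_\pm=\max(\pm v,0)$,
$$|\chi'|\le1,\qquad0\le\chi(v)+\log(1+v_-)\le1.\tag{20}$$
For $\tau\ge\tau_0:=m/R$, define
$$\phi_{e,\tau}(t)=\tau\varphi_e(t)+\chi(v),\qquad v=t+\log(\tau\mathbf A_e).$$
Its radius is $1-v$ for $v\le0$, is $\exp(-v/2)$ for $0\le v\le\log(\tau R)$, and is constant beyond. Both the radius and its logarithm are 1-Lipschitz. This gives self-concordance and (S1), while (S2) follows from (20).

For (S3), let $v^*=\log(\tau\mathbf P_e^*)$ and $v_s=(1-s)v+sv^*$. If $v\ge0$, convexity of $\varphi_e$ and $\chi\le1$ suffice. If $v<0$, put $\mu=1+v^*_+$. Then
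$$(1-s)(1-v)\le\mu-v_s\le\mu(1+(v_s)_-),$$
so (20) gives $\int_0^1\chi(v_s)\,ds\le\chi(v)+2+\log\mu$. For $v^*\le4$, we have $2+\log\mu\le4$, and convexity again suffices. For $v^*>4$, both $\int_0^1\exp(v_s)\,ds$ and $\log\mu$ are at most $\frac14\exp(v^*)=\frac\tau4\varphi_e(y_e^*)$. This proves (S3).

*Initial point.* Let $\bar v_e=\log(\tau_0\mathbf A_e)$. We have $f(0)-f^*\le3R$. By (20), $\chi(v)-\chi(v+t)\le1+|t|/(1+v_-)$. Subtracting $t^2/(2B^2)$ and maximizing over $t$ on each edge gives
$$\operatorname{gap}_{\tau_0}(0)\le3m+\sum_e\Big(1+\frac{B^2}{2(1+(\bar v_e)_-)^2}\Big).$$
Since $\sum_e\mathbf A_e\le\exp(-R)$, at most $m\exp(-R/2)$ edges have $\bar v_e>-R/2$. Hence the right side is $O(m)$.

Next, $|\phi'_{e,\tau_0}(0)-\tau_0\mathbf P_e^*|\le1+\tau_0\mathbf P_e^*$, and $\mathbf P^*_e|u_e|\le D_{\varphi_e}(u_e,y_e^*)+(B+1)\mathbf P_e^*$. With (19) and (17), these give
$$|\langle\nabla F_{\tau_0}(0),u\rangle|\le\mathcal R(u)+\tau_0(f(u)-f^*)+O(mR^2)\le2\operatorname{gap}_{\tau_0}(u)+O(mR^2).$$
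Thus $0$ is $(3,O(mR^2))$-centered.

*Accuracy.* Apply Lemma 3.1 with $\alpha/2$ in place of $\alpha$, and with $\tau_1$ a large multiple of $(m+n^{1+\alpha/2})/\delta^3$. The cost is as stated, because
$$(m+n^{1+\alpha/2})\log(2+n^{1+\alpha/2}/m)=O(m+n^{1+\alpha}).$$
By Markov's inequality, $f(y)-f^*\le\delta^2/21$ with probability at least $1-\delta$. Output $\mathbf P_e=\mathbf A_e\exp(y_e)$.

In this event (19) forces $\log\mathbf P_e\le1+\log R$, and in this range $\exp''\le3\operatorname{ex}''$. Therefore
$$\sum_e\rho(\mathbf P_e^*,\mathbf P_e)\le\delta^2/7,\qquad\text{where }\rho(x,x')=x'-x+x\log(x/x').$$
The generalized Pinsker inequality [2, Lemma 6] states that $\|x-x'\|_1^2\le7\sum_i\rho(x_i,x_i')$ for a probability vector $x$ and a positive vector $x'$, whenever the sum is at most 1. Hence $\|\mathbf P-\mathbf P^*\|_1\le\delta$.

For the last claim, discard zero marginals and take $\mathbf A=\operatorname{diag}(\mathbf a)\mathbf K\operatorname{diag}(\mathbf b)$. By equicontinuity [5, Lemma 3.5], there are optimal dual variables $\mathbf f,\mathbf g$ with
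$$\|\mathbf f-\gamma\log\mathbf a\|_\infty\le2\|\mathbf C\|_\infty,\qquad\|\mathbf g-\gamma\log\mathbf b\|_\infty\le2\|\mathbf C\|_\infty.$$
So we may take $R=\max\{1,4\|\mathbf C\|_\infty/\gamma\}$ and $\alpha=1$. ∎

**Remark 3.3.** The marginal error of $\mathbf P$ can be checked in one pass. Repeating the algorithm upon failure therefore meets the stopping criterion of Sinkhorn with certainty, at the same expected cost. The output is a diagonal scaling of $\mathbf K$, so the rounding guarantees of [2, 5] apply to it unchanged.

We now turn to transport with capacities.

**Theorem 3.4.** *Consider a feasible minimum-cost flow problem*
$$\min\Big\{\sum_ec_ex_e:\ \sum_ex_e\iota_e=d,\ \ 0\le x_e\le\bar x_e\Big\}$$
*with integer data of absolute value at most $W$, where $W\ge1$ is moderate. With probability $1-O(1/N)$, an integral optimal flow can be found in $O((m+N^{1+\alpha})\log(NW))$ expected operations.*

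*Proof.* Delete the arcs of capacity zero. Let $L=4m^2$ and $\zeta=1/(8N^2L)$. Obtain $\tilde c$ by adding to each cost an independent uniform element of $\{0,\dots,L-1\}/(2NL)$.

Let $x^*$ be an integral optimal flow for $\tilde c$. The perturbation changes the cost of a simple cycle by less than $\frac12$. So $x^*$ has no negative residual cycle for $c$ either, and it is optimal for $c$.

The dual function $f$ has $\varphi_e(t)=\bar x_e(t-\tilde c_e)_+$. Shortest-path potentials in the residual graph of $x^*$ give a minimizer with $B=2NW$. By duality,
$$f(y)-f^*=\sum_e\big[\bar x_e(y_e-\tilde c_e)_+-x_e^*(y_e-\tilde c_e)\big],\tag{21}$$
and every summand is nonnegative.

*Smoothing.* Put $\phi_{e,\tau}(t)=v+\omega(v)$, where $v=\tau\bar x_e(t-\tilde c_e)/2$. Equivalently, $\phi_{e,\tau}=\tau\varphi_e-\log(1+|v|)$. Its radius is $2/(\tau\bar x_e)+|t-\tilde c_e|$, so it is self-concordant and satisfies (S1) and (S2).

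For $v\ne0$ and any real $a$,
$$\int_0^1\log\frac{1+|v|}{1+|(1-as)v|}\,ds\le\int_0^1\Big(\log\frac1{|1-as|}\Big)_+ds\le2.$$
Together with convexity of $\varphi_e$, this proves (S3). The case $v=0$ needs only convexity.

*Initial point.* Take $\tau_0=1/(BW)$. Then $F_{\tau_0}-\mathcal R$ is the sum of the functions $\phi_{e,\tau_0}(y_e)-\tau_0x_e^*y_e$, each of which is $1/B$-Lipschitz in $y_e$. Since $\sum_e|u_e|/B\le\mathcal R(u)+m/2$, we get $\operatorname{gap}_{\tau_0}(0)\le m/2$. By (17), $0$ is also $(3,O(m))$-centered.

Lemma 3.1 and Markov's inequality now give a point $y$ with $f(y)-f^*\le\zeta$, with probability at least $1-1/N$. The expected cost is $O(\bar m\log(NW))$.

*Recovering the flow.* Call $e$ *tight* if $|y_e-\tilde c_e|\le\zeta$. For every other arc, (21) and integrality determine $x_e^*$: it is $\bar x_e$ if $y_e>\tilde c_e$, and $0$ otherwise.

Suppose that some $y$ has at least $2N$ tight arcs. Then there are a forest and $N$ further arcs, each of which closes a cycle in the forest with signed $\tilde c$-cost in $[-N\zeta,N\zeta]$. Given the perturbations on the forest, each further arc has this property with probability at most $1/L$, independently. A union bound shows that the event has probability at most $((m+1)m/L)^N\le2^{-N}$.

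Otherwise, fix the flow on the arcs that are not tight. What remains is a feasible integer instance with fewer than $2N$ arcs. We solve it for the costs $c$ in $N^{1+o(1)}$ time by [13]. The resulting flow costs no more than $x^*$, so it is optimal. ∎

## 4 Conclusion

The entropic transport plan can be computed for the price of $O(\log((1+\|\mathbf C\|_\infty/\gamma)/\delta))$ Sinkhorn iterations, whatever the dimension and the marginals. The same descent method solves minimum-cost flow with a single logarithmic factor on all graphs with $m\ge N^{1+\alpha}$.

These are asymptotic results: the constants are far too large for practical use. It remains open whether the last logarithm can be removed for these problems, and whether the bounds extend to graphs with $m=O(N)$.

## A Proof of Lemma 2.1

Let $X_0=X$ and $q=N^{-1/k}$. Before round $i=1,\dots,k$, every vertex $v$ incident to $X_{i-1}$ has a *label* in $V$, and a walk $P_{i-1}(v)$ of length $i-1$ from $v$ to that label. Initially each vertex is its own label.

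In a round $i<k$, mark each element of $V$ independently with probability $q$. In round $k$, mark nothing. Each vertex $v$ groups its edges in $X_{i-1}$ by the label of the other end. It then repeatedly draws a uniformly random edge $w=vu$ from the union of its untreated groups.

- If the label of $u$ is marked, $v$ stops. It takes this label for the next round and sets $P_i(v)=wP_{i-1}(u)$.
- Otherwise, $v$ treats the group of $w$. Each edge $vu'$ in the group receives the walk consisting of $w$, then $P_{i-1}(u)$, then $P_{i-1}(u')$ reversed.

Let $X_i$ consist of the edges that have received no walk. Every vertex incident to $X_i$ has stopped, so the construction can continue, and $X_k=\emptyset$. An edge that receives two walks keeps one of them.

The walks have length at most $2k-1$. Using random permutations of the adjacency lists, a round costs $O(|X|+N)$. In a round $i<k$, each vertex draws at most $1/q$ edges in expectation. In round $k$, the expected number of surviving labels is at most $Nq^{k-1}=1/q$. So the expected number of distinct edges used is at most $kN^{1+1/k}$.

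It remains to bound the congestion. Let $d_i(v)$ be the degree of $v$ in $X_i$. Condition on the first $i-1$ rounds, and fix an edge $w\in X_{i-1}$ at $v$. We use two facts.

(a) *The expected number of walks that $v$ assigns in round $i$ with first edge $w$ is at most 1.* Indeed, the edge drawn from a group is uniform within that group.

(b) *$\mathbb E[d_i(v)\mathbf 1\{v\text{ stops at }w\}]\le1$.* To see this, generate all draws before the marks. Let $n_t$ be the number of edges available at draw $t$. That draw equals $w$ with conditional probability at most $1/n_t$. Given the draws, $v$ stops at draw $t$ with probability at most $q(1-q)^{t-1}$, and in that case $d_i(v)\le n_t$. Summing over $t$ proves (b).

Count each appearance of $P_i(u)$ in an assigned walk as a *use* of it, including appearances inside a later walk $P_{i'}(v)$. We claim that, given the first $i$ rounds, the expected number of uses is at most $2(k-i)d_i(u)$.

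This is clear for $i=k$. For $i<k$, each edge $vu\in X_i$ causes at most one use through its own walk. By (a), it causes at most one expected use as a first edge. By (b) and downward induction, it causes at most $2(k-i-1)$ expected uses through $P_{i+1}(v)$. This proves the claim.

By (a), (b) and the claim, a fixed edge occurs at most $2\sum_{i=1}^k(1+2(k-i))=2k^2$ times in expectation. Finally, repeat the construction until it uses at most $2kN^{1+1/k}$ distinct edges. Each attempt succeeds with probability at least $\frac12$, so the expected cost and congestion at most double. ∎

## B Proof of Lemma 2.4

We use the following result.

**Min-ratio cut data structure** [17, Definition 5.2 and Theorem 5.4]. *Consider a graph with capacities $c_a>0$, a vector $\bar g\perp\mathbf 1$, potentials $z\in\mathbb R^V$ and a threshold $\zeta>0$. Suppose that $c_a$, $1/c_a$ and $\|\bar g\|_\infty$ stay moderate. There is a deterministic data structure that supports edge insertions, edge deletions, queries of $z_v$, and moving an amount between two coordinates of $\bar g$. For some $q=N^{o(1)}$, it maintains an implicit set $S\subseteq V$, the value $g_S=\langle\bar g,\mathbf 1_S\rangle$, and a number $c_S\ge\sum_ac_a|(\mathbf 1_S)_a|$, such that*
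$$\frac{g_S}{c_S}\le\frac1q\min_v\frac{\langle\bar g,v\rangle}{\sum_ac_a|v_a|}.$$
*A toggle adds $t\mathbf 1_S$ to $z$, for a given $0<t\le1/c_S$. It then reports a set of edges that includes every $a$ for which $c_az_a$ has changed by at least $\zeta$ since $a$ was inserted or last reported. Each operation takes $N^{o(1)}$ amortized time, and a toggle reports $N^{o(1)}/\zeta$ edges, amortized.*

*The model.* We maintain a point $z$ and a set $X$ of *awake* edges, starting from $z=0$ and $X=\emptyset$. All edges outside $X$ will be quiet. Define
$$G_X(z)=G(z)-\sum_{e\notin X}D_e(z_e),\qquad\Phi=G_X+\nu Q+\nu\sum_{e\notin X}Q_e.$$
By Lemma 2.3, $\Phi\ge G+\nu Q$ at the current point.

Up to an affine function, $H$ is a sum of shifted link terms of the ancestors, each with weight at least $\nu=\nu_J$. Hence $\Phi/\nu$ is an affine function plus at most $2M+|X|$ self-concordant terms $\psi_a(z_a)$. Let $\hat r_a$ denote their radii.

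Each term is an edge of the data structure. To *refresh* a term, record $\bar z_a=z_a$, reinsert its edge with $c_a=1/\hat r_a(\bar z_a)$, and set its contribution to $\bar g$ to $\psi_a'(\bar z_a)\iota_a$. The affine part contributes its exact gradient. We take $\zeta=1/(1000q)$, and refresh every term that is created, modified or reported. Thus $c_a|z_a-\bar z_a|\le\zeta$ before each toggle.

*The iteration.* While $g_S/c_S\le-10\zeta$, toggle with $t=\zeta/c_S$. By (3), during this move each $\psi_a'$ differs from its stored value by at most $4\zeta c_a$. So $\Phi/\nu$ decreases by at least $6\zeta^2$.

Whenever the term of $Q$ belonging to a link $(w,s)$ is refreshed with $|z_w|\ge\theta s/2$, we wake all remaining edges that use this link. Until then, the recorded radius of this term is at most $\frac32\theta s$, so $z_w$ moves by at most $3\zeta\theta s$ between refreshes. Hence each edge is quiet up to and including the moment it wakes. By Lemma 2.3, waking $e$ lowers $\Phi$ by
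$$\nu Q_e(z)-D_e(z_e)\ge\tfrac78\nu\,\omega(\tfrac12)\ge\nu/32.$$

Thus $G+\nu Q\le\Phi\le0$ at all times. Since $G$ is bounded below, the iteration stops. At the final point,
$$\tfrac\nu2Q(z)\le p,\qquad-\Phi(z)\le p,\qquad|X|\le32p/\nu,$$
and the number of toggles is at most $p/(6\zeta^2\nu)$.

The problem is bounded and $\nu Q\le2U$ throughout. As the links connect $V$, all potential differences that occur here or in the shifts of $H$ are $(NU)^{O(1)}$. All weights are at most $\Lambda^{J+2}$. So the capacities, their reciprocals and the gradients are moderate, and the total cost is $N^{o(1)}(M+p/\nu)$.

*The final inequality.* At termination, $|\langle\bar g,v\rangle|\le10q\zeta\sum_ac_a|v_a|$ for all $v$. By (3), it follows that
$$|\langle\nabla\Phi(z),v\rangle|\le\frac\nu{64}\sum_a\frac{|v_a|}{\hat r_a(z_a)}.$$
Take $v=u-z$. By (2), $|x|/64\le\omega(x)/8+1/512$. So by (3), the right side is at most $\frac18D_\Phi(u,z)+\nu(2M+|X|)/512$. Therefore
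$$\tfrac78D_{G_X}(u,z)\le\tfrac78D_\Phi(u,z)\le\Phi(u)-\Phi(z)+M+\tfrac p{16}\le G_X(u)+2\nu Q(u)+\tfrac{17}{16}p+M.$$
For $e\notin X$, Lemma 2.3 with $i=j$ gives
$$D_{\phi_e}(y_e+u_e,y_e+z_e)=D_e(u_e)-D_e(z_e)-\xi_e(u_e-z_e)\le D_e(u_e)+\tfrac\nu2Q_e(u)+\tfrac\nu4Q_e(z).$$
Adding these inequalities and using $\frac\nu4Q(z)\le p/2$, we obtain $\frac78D_G(u,z)\le G(u)+3\nu Q(u)+2p+M$. ∎
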